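# Regularization of Monotone Variational Inequalities with Cutting Plane Approximations of the Constraint Sets: The Admissible Parameter Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Browder–Tikhonov method for variational inequalities whose operator is maximal monotone, everywhere defined and bounded on bounded sets. The constraint set is replaced by a decreasing sequence of bounded outer approximations, each of which cuts off the previous iterate by a fixed fraction of its distance to the true set. No rate of convergence of these sets is assumed, and they need not converge to the true set. We ask which nonincreasing sequences of regularization parameters $\alpha_k$ give strong convergence to the minimal-norm solution for all such problems. We prove that such sequences exist in every smooth uniformly convex space, and that their existence forces superreflexivity. In $L^p[0,1]$, $1<p<\infty$, we determine all of them. With $q=\max\{p,2\}$, the parameter must be asymptotically constant over $\exp(C\alpha_k^{-q})$ consecutive steps, for every $C>0$. For subdifferentials the exact number of steps is $C\alpha_k^{-q}$. We also find the exact condition for Hölder and for Lipschitz continuous operators.

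**Mathematics Subject Classification (2020):** Primary 47J06, 47J20; Secondary 47H05, 46B20, 90C34.

**Key words:** Monotone operator, Variational inequality, Regularization method, Mosco convergence, Cutting plane method, Superreflexive space.

## 1 Introduction

Throughout this paper $X$ is a real reflexive Banach space with a smooth and strictly convex norm, $J:X\to X^*$ is its normalized duality mapping, and $\mathbb N=\{0,1,\dots\}$. We are given an everywhere defined maximal monotone operator $A:X\to2^{X^*}$, a functional $f\in X^*$ and a nonempty bounded closed convex set $\Omega$. We look for $x\in\Omega$ such that, for some $\xi\in Ax$,

$$\langle \xi-f,y-x\rangle\ge0,\quad\forall y\in\Omega.\tag{1}$$

The solutions form a nonempty closed convex set, whose element of minimal norm is denoted by $\bar x$.

Problem (1) is in general ill-posed. The Browder–Tikhonov method [7], applied with approximations $\Omega_k$ of $\Omega$, computes the unique $x^k\in\Omega_k$ such that, for some $\xi^k\in Ax^k$,

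$$\langle \xi^k+\alpha_kJx^k-f,y-x^k\rangle\ge0,\quad\forall y\in\Omega_k.\tag{2}$$

Alber, Butnariu and Ryazantseva [1] asked how the parameters $\alpha_k\to0^+$ must be related to the approximations in order that $x^k\to\bar x$. Their sufficient condition is fast Mosco convergence of $\Omega_k$ relative to $\{\alpha_k\}$, a variant of a notion from [17]. It relaxes the earlier requirement $\mathcal H(\Omega_k,\Omega)=o(\alpha_k)$ on the Hausdorff distance (see [2]).

Conditions of this kind can exclude the most common outer approximations. Let $\Omega$ be the unit ball of $L^p[0,1]$, and let $\Omega_k\supseteq\Omega$ be the intersection of the ball of radius 2 with finitely many half-spaces. There are disjointly supported functions $z^k\in\Omega_k$ of norm 2. They converge weakly and stay at distance 1 from $\Omega$. Hence [1, Definition 2.1(ii)] fails for every sequence $\alpha_k\to0$.

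In practice, outer approximations are built from the iterates, as in the cutting plane method [15]. The natural information about them is then an inequality

$$\operatorname{dist}(x^k,\Omega_{k+1})\ge\vartheta\operatorname{dist}(x^k,\Omega),\quad\forall k\in\mathbb N,\tag{3}$$

with some $\vartheta>0$, which need not be known. By the separation theorem, (3) can always be achieved by adding one half-space at each step.

It also holds for the exchange method of semi-infinite programming. Suppose that $\Omega=\{x\in\Omega_0:h_t(x)\le0,\ \forall t\}$, where $\Omega_0$ is bounded and the $h_t$ are convex and $L$-Lipschitz. Suppose also that $\sup_th_t(u)=-b<0$ for some $u\in\Omega_0$. If $v=\sup_th_t(x^k)>0$, then $(bx^k+vu)/(b+v)\in\Omega$. Adding a constraint with $h_t(x^k)\ge v/2$ therefore gives (3) with $\vartheta=b/(2L\operatorname{diam}\Omega_0)$.

Our aim is to answer the question of [1] for bounded decreasing outer approximations satisfying (3). Call a nonincreasing null sequence $\{\alpha_k\}$ *admissible* for a class of operators if it gives $x^k\to\bar x$ for every problem with an operator in that class and for all such approximations. For operators which are bounded on bounded sets, we show that admissible sequences exist if $X$ is uniformly convex and do not exist unless $X$ is superreflexive (Theorem 3.1).

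In $L^p[0,1]$ we give a necessary and sufficient condition for admissibility (Theorem 3.2). In $L^2[0,1]$, for example, it has the following consequences.

- For subdifferentials, $(k+1)^{-s}$ is admissible exactly when $0<s<1/2$.
- For general monotone operators no power of $k$ is admissible, and $(\log(k+2))^{-s}$ is admissible exactly when $0<s<1/2$.
- For Lipschitz continuous monotone operators, the last range becomes $0<s<1$.

The logarithmic restriction cannot be avoided by choosing the parameters a posteriori (Theorem 3.3).

Several earlier works are related to ours. Regularized methods for semi-infinite problems are treated in [14], and outer approximation schemes for variational inequalities, with and without a regularizing term, in [8]. Slow variation of the parameter is a familiar sufficient condition in iterative regularization [5]. We are not aware of an earlier determination of the admissible sequences for (2)–(3).

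Our main tool bounds the number of mutually distant solutions along nested constraint sets. For nested subspaces of a Hilbert space, the increments of Galerkin solutions were estimated by Feischl [11] for linear problems, and by Feischl and Niederkofler [12] for strongly monotone Lipschitz equations. Here we need convex sets, Banach spaces, discontinuous operators and the correct dependence on $\alpha_k$. We use triangular arrays of the kind introduced by James [13], and we test them against the Hilbert matrix, as Kwapień and Pełczyński [16] did for the triangular projection. Triangular arrays were used in [4] to bound the running time of double oracle methods for games. Our examples in $L^p$ use a weighted form of the standard dyadic factorization of a triangular matrix.

Section 2 contains the packing estimate and two lemmas on the construction of monotone operators. Section 3 states the main results, and Section 4 proves them through a series of lemmas.

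Our results do not cover inner approximations, or operators which are unbounded on bounded sets. Both are allowed in [1], at the price of the rate condition.

## 2 Preliminaries

We denote by $\mathcal M_0$ the class of everywhere defined maximal monotone operators on $X$ which are bounded on bounded sets. For $0<\nu\le1$, the class $\mathcal M_\nu$ consists of the single-valued members of $\mathcal M_0$ which are $\nu$-Hölder continuous on bounded sets. The class $\mathcal P$ consists of the subdifferentials in $\mathcal M_0$. We write $L^p$ for $L^p[0,1]$ with $1<p<\infty$, and we put $q=\max\{p,2\}$.

Let $E(x)=\frac12\|x\|^2$ and $G(x,y)=\frac12(E(x)+E(y))-E(\frac{x+y}2)$. The subgradient inequality between $x$ and $(x+y)/2$ gives

$$E(y)-E(x)\ge\langle Jx,y-x\rangle+2G(x,y),\qquad\langle Jx-Jy,x-y\rangle\ge4G(x,y).\tag{4}$$

For $0\le t\le2R$ put
$$\delta_R(t)=\inf\{G(x,y):\|x\|,\|y\|\le R,\ \|x-y\|\ge t\}.$$
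If $X$ is uniformly convex, then $\delta_R(t)>0$ for $t>0$ (see [20]). In $L^p$, the uniform convexity inequalities (see [6]) give

$$\delta_R(t)\ge c\,t^q,\qquad c=c(p,R)>0.\tag{5}$$

DEFINITION 2.1. For $\sigma>0$, let $n_X(\sigma)$ be the supremum of the integers $n$ for which there are $u_1,\dots,u_n$ in the unit ball of $X$ and $\psi_1,\dots,\psi_n$ in the unit ball of $X^*$ with

$$\operatorname{sign}(j-i)\,\langle\psi_i,u_j-u_i\rangle\ge\sigma,\quad\forall i\ne j.\tag{6}$$

Both parts of the next lemma are essentially known (cf. [13], [16]).

LEMMA 2.1. (i) *If $X$ is superreflexive, then $n_X(\sigma)<\infty$ for all $\sigma>0$.*

(ii) *There is a constant $C_p$ such that $n_{L^p}(\sigma)\le2\exp(2C_p/\sigma)$.*

*Proof.* (i) Otherwise an ultrapower of $X$, which is reflexive, carries infinite bounded sequences satisfying (6). After passing to a subsequence, $u_j\rightharpoonup u$, $\psi_i\rightharpoonup\psi$ and $\langle\psi_i,u_i\rangle\to a$. Letting first $j\to\infty$ and then $i\to\infty$ gives $\langle\psi,u\rangle\ge a+\sigma$. The opposite order gives $\langle\psi,u\rangle\le a-\sigma$, a contradiction.

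(ii) By a theorem of M. Riesz [19], the matrix $(1/(j-i))_{i\ne j}$ defines a bounded operator on $\ell_p$. Let $C_p$ be its norm. By Fubini's theorem the same bound holds for $L^p$-valued sequences. Hölder's inequality now gives

$$\sum_{i=1}^n\Big\|\sum_{j\ne i}\frac{u_j}{j-i}\Big\|\le C_pn,\qquad\sum_{i=1}^n\Big|\sum_{j\ne i}\frac1{j-i}\Big|\le C_pn.$$

Hence (6) implies

$$\sigma n\log\frac n2\le\sum_{i\ne j}\frac{\sigma}{|j-i|}\le\sum_{i\ne j}\frac{\langle\psi_i,u_j-u_i\rangle}{j-i}\le2C_pn.\qquad\square$$

DEFINITION 2.2. Let $0<\alpha\le1$ and $\beta\ge0$. An *$(\alpha,\beta)$-chain* is a finite sequence of pairs $(x_i,\xi_i)$ in the graph of a monotone operator such that

$$\langle\xi_i+\alpha Jx_i-f,x_j-x_i\rangle\ge-\beta\|x_j-x_i\|,\quad\forall i<j.$$

Solutions of (2) with a constant parameter $\alpha$ on decreasing sets form an $(\alpha,0)$-chain. Every subsequence of a chain is a chain.

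LEMMA 2.2. *Let $X$ be uniformly convex and $\nu\in[0,1]$. Consider an $(\alpha,\beta)$-chain of length $n$ such that, for all $i$ and all $j\neq i$,*

$$\|x_i\|\le R,\quad\|\xi_i-f\|_*+R\le M,\quad\|\xi_i-\xi_j\|_*\le L\|x_i-x_j\|^\nu,\quad\|x_i-x_j\|\ge\varepsilon>0.$$

*Let $T$ be the set of numbers $t=2^l\varepsilon$, $l\in\mathbb N$, with $t\le2R$. If $4\beta t\le\alpha\delta_R(t)$ for all $t\in T$, then*

$$n\le\prod_{t\in T}\Big(1+\frac{8Mt}{\alpha\delta_R(t)}\Big)\,n_X\Big(\frac{\alpha\delta_R(t)}{2L(4t)^{1+\nu}}\Big).\tag{7}$$

*Proof.* Fix $t\in T$ and put $\gamma=\alpha\delta_R(t)$. Consider first a subchain, renumbered from 1, whose mutual distances lie in $[t,4t]$. By (4), for $i<j$ we have

$$\langle\xi_i-f,x_j-x_i\rangle+\alpha E(x_j)-\alpha E(x_i)\ge2\gamma-4\beta t\ge\gamma.$$

By monotonicity, the same inequality holds with $\xi_j$ in place of $\xi_i$. With $h(x)=\langle\xi_1-f,x\rangle+\alpha E(x)$, these two inequalities say that

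$$\operatorname{sign}(j-i)\big[h(x_j)-h(x_i)+\langle\xi_i-\xi_1,x_j-x_i\rangle\big]\ge\gamma,\quad\forall i\ne j.$$

The function $h$ is $M$-Lipschitz on the ball of radius $R$. Thus the subchain splits into at most $1+8Mt/\gamma$ groups, on each of which $h$ varies by at most $\gamma/2$. Within a group, the elements
$$u_i=\frac{x_i-x_1}{4t},\qquad \psi_i=\frac{\xi_i-\xi_1}{L(4t)^\nu}$$
satisfy (6) with $\sigma=\gamma/(2L(4t)^{1+\nu})$. So the length of the subchain is at most the factor indexed by $t$ in (7).

Now let $S_\varepsilon$ be the set of all points of the chain. Given $S_t$, let $S_{2t}$ be a maximal subset of it with mutual distances at least $2t$. The open balls of radius $2t$ centered in $S_{2t}$ cover $S_t$. The points of $S_t$ in one such ball have mutual distances in $[t,4t]$. Hence $|S_t|/|S_{2t}|$ is at most the factor indexed by $t$. Since $|S_t|=1$ for $t>2R$, (7) follows. $\square$

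The last two lemmas of this section are used in the counterexamples. The first is a standard consequence of the Debrunner–Flor theorem.

LEMMA 2.3. *Every monotone subset of $X\times X^*$ with bounded range is contained in the graph of an operator in $\mathcal M_0$.*

*Proof.* Let $K\subset X^*$ be a closed ball centered at 0 which contains the range. By [9], for every monotone subset of $X\times K$ and every $x\in X$, some pair $(x,\xi)$ with $\xi\in K$ can be added without destroying monotonicity. Zorn's lemma thus gives an everywhere defined monotone extension $A'$ with range in $K$. Let $A$ be a maximal monotone extension of $A'$. If $\xi\in Ax$, $u\in X$ and $\xi'\in A'(x+u)$, then $\langle\xi,u\rangle\le\langle\xi',u\rangle$. Hence $\xi\in K$. $\square$

LEMMA 2.4. *Let $S$ be a skew-symmetric operator of norm at most 1 on a Euclidean space. There is a monotone map $B$ on that space which equals $S$ on the unit ball, and whose supremum norm and Lipschitz constant are bounded by absolute constants.*

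*Proof.* Let $b=1$ on $[0,1]$, $b(1+s)=1-3s^2+2s^3$ for $s\in[0,1]$, and $b=0$ on $[2,\infty)$. Put $B(0)=0$ and

$$B(x)=b(\|x\|)Sx+9\min\{(\|x\|-1)_+,1\}\frac{x}{\|x\|},\quad x\ne0.$$

This map is continuous and bounded by 11. Off the spheres of radii 1 and 2 it is continuously differentiable, and its derivative is bounded by an absolute constant. Clearly $\langle B'(x)u,u\rangle\ge0$ if $\|x\|<1$ or $\|x\|>2$.

Let $\|x\|=1+s\in(1,2)$ and write $u=u_1x/\|x\|+u'$ with $u'\perp x$. Since $|b'(1+s)|\le6s$, we have

$$\langle B'(x)u,u\rangle\ge9u_1^2+\tfrac92s\|u'\|^2-12s|u_1|\|u'\|\ge0.$$

Integration along segments shows that $B$ is monotone. $\square$

## 3 The Main Results

We make two assumptions on the approximations of the constraint set.

ASSUMPTION **A1.** *The sets $\Omega_0\supseteq\Omega_1\supseteq\dots\supseteq\Omega$ are nonempty, closed and convex, and $\Omega_0$ is bounded.*

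Under **A1**, the inequality (2) has exactly one solution $x^k$ for each $A\in\mathcal M_0$ (see [1, Lemma 2.1]).

ASSUMPTION **A2.** *There is a number $\vartheta\in(0,1]$ for which (3) holds.*

The sets $\Omega_k$ converge in the sense of Mosco to their intersection, but this intersection may be larger than $\Omega$.

DEFINITION 3.1. A nonincreasing sequence of positive numbers $\alpha_k\to0$ is *admissible* for a class $\mathcal C\subseteq\mathcal M_0$ if $x^k\to\bar x$ strongly whenever $A\in\mathcal C$, $f\in X^*$ and assumptions **A1** and **A2** hold.

Our first result concerns the existence of admissible sequences.

THEOREM 3.1. (a) *If $X$ is uniformly convex, then there is an admissible sequence for $\mathcal M_0$.*

(b) *If $X$ is not superreflexive, then there is no admissible sequence for $\mathcal M_0$.*

Every superreflexive space has an equivalent norm which is smooth and uniformly convex (see [10], [18]). So a reflexive space is superreflexive if and only if it has an equivalent smooth and strictly convex norm for which $\mathcal M_0$ has an admissible sequence.

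In $L^p$ the admissible sequences can be described completely. For $\nu\in[0,1]$ and $t>0$ put

$$\Phi(t)=\begin{cases}t^{\nu-q},&\text{if }q-\nu>1,\\ t^{-1}\log(2+1/t),&\text{if }q=2\text{ and }\nu=1.\end{cases}$$

For $C>0$ put

$$N_C(t)=\begin{cases}\exp(C\Phi(t)),&\text{for the class }\mathcal M_\nu,\\ Ct^{-q},&\text{for the class }\mathcal P.\end{cases}$$

THEOREM 3.2. *Let $X=L^p$, let $\mathcal C$ be $\mathcal P$ or one of the classes $\mathcal M_\nu$, $0\le\nu\le1$, and let $\{\alpha_k\}$ be a nonincreasing sequence of positive numbers converging to zero. Then the following statements hold.*

(a) *The sequence is admissible for $\mathcal C$ if and only if*

$$\lim_{k\to\infty}\frac{\alpha_{k+\lceil N_C(\alpha_k)\rceil}}{\alpha_k}=1,\quad\forall C>0.\tag{8}$$

(b) *If (8) fails, then there is a problem with $A\in\mathcal C$, satisfying **A1**, **A2** and $\mathcal H(\Omega_k,\Omega)\to0$, for which $x^k$ does not converge to $\bar x$ even weakly.*

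(c) *Let $\mathcal C=\mathcal M_\nu$, let $A\in\mathcal C$, and assume (8) and **A1**. Let $x^k$ solve (2) with data $A_k,f^k$ in place of $A,f$, where*

$$\sup_{x\in\Omega_0}\mathcal H(A_kx,Ax)+\|f^k-f\|_*=o(\alpha_k^q).$$

*If these points satisfy **A2**, then $x^k\to\bar x$ strongly.*

Thus the passage from $\mathcal P$ to $\mathcal M_0$ replaces the number of steps over which the parameter must be nearly constant by its exponential. Substitution in (8) gives the following.

COROLLARY 3.1. *Let $X=L^p$ and $s>0$. The sequence $(k+1)^{-s}$ is admissible for $\mathcal P$ if and only if $s<1/q$, and it is admissible for no class $\mathcal M_\nu$. The sequence $(\log(k+2))^{-s}$ is admissible for $\mathcal M_\nu$ if and only if $s<1/(q-\nu)$.*

The next theorem shows that a logarithmic restriction applies however the parameters are chosen, even with full knowledge of the problem.

THEOREM 3.3. *Let $X=L^p$ and $\nu\in[0,1]$. There are $A\in\mathcal M_\nu$, $f\in X^*$ and sets satisfying **A1** with the following properties. Assumption **A2** holds for every sequence of positive parameters $\alpha_k$. If $x^k\rightharpoonup\bar x$, then $\Phi(4\alpha_k)\le\log k$ for all large $k$.*

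For $\nu=1$, the operators in Theorem 3.2(b) and Theorem 3.3 are linear and skew-symmetric.

## 4 Proofs of the Main Results

We begin with the convergence statements, for which **A1** and **A2** are assumed. To include Theorem 3.2(c), we allow an error $e^k\in X^*$ in (2):

$$\langle g^k,y-x^k\rangle\ge0,\quad\forall y\in\Omega_k,\qquad g^k=\xi^k+e^k+\alpha_kJx^k-f,\quad\xi^k\in Ax^k.\tag{9}$$

For exact data $e^k=0$, and in Theorem 3.2(c) we have $\|e^k\|_*=o(\alpha_k^q)$.

Put $r_k=\operatorname{dist}(x^k,\Omega)$. Fix $R>0$ with $\|x\|\le R$ on $\Omega_0$, and fix $M$ with $\|\xi-f\|_*+R\le M$ whenever $\xi\in Ax$ and $\|x\|\le R$. If $i<j$, then $x^j\in\Omega_{i+1}$, so **A2** gives

$$\vartheta r_i\le\|x^i-x^j\|,\quad\forall i<j.\tag{10}$$

By a *partition* we mean a partition of $\mathbb N$ into consecutive finite intervals $I_1,I_2,\dots$. We then write $a_m=\alpha_{\min I_m}$. The first lemma shows that one nearly feasible iterate in each interval is enough.

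LEMMA 4.1. *Let $X$ be uniformly convex, let $\alpha_k\downarrow0$ and let $\|e^k\|_*=o(\alpha_k)$. Suppose that for every $\eta>0$ there is a partition such that $a_{m+1}/a_m\to1$ and, for all large $m$, some $i\in I_m$ satisfies $r_i\le\eta a_m$. Then $x^k\to\bar x$.*

*Proof.* Let $y^k$ solve (2) with $\Omega$ in place of $\Omega_k$. Since the data are exact, $y^k\to\bar x$ strongly (see [7] and [1, Theorem 3.2]).

Fix $\varepsilon\in(0,2R]$ and choose $\eta>0$ with $(M+1)\eta<4\delta_R(\varepsilon)$. For $k\in I_{m+1}$ with $m$ large, take $i\in I_m$ as in the hypothesis. Then $\alpha_i/\alpha_k\to1$ and $a_m/\alpha_k\to1$. Let $w\in\Omega$ satisfy $\|w-x^i\|=r_i$.

Let $y$ be either $x^k$ or $y^k$, and let $g$ be the functional in its variational inequality. For large $k$ we have $\|g\|_*\le M+1$. Since $w\in\Omega$ and $y\in\Omega_i$, we have $\langle g,w-y\rangle\ge0$ and $\langle g^i,y-x^i\rangle\ge0$. Therefore

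$$\langle g-g^i,y-x^i\rangle\le\langle g,w-x^i\rangle\le(M+1)r_i.$$

The monotonicity of $A$ and (4) now give

$$4\alpha_kG(y,x^i)\le\alpha_k\langle Jy-Jx^i,y-x^i\rangle\le(M+1)\eta a_m+o(\alpha_k).$$

Hence $\|y-x^i\|<\varepsilon$ for large $k$. Thus $\|x^k-y^k\|<2\varepsilon$ for large $k$, and the lemma follows. $\square$

The next two lemmas prove Theorem 3.1.

LEMMA 4.2. *If $X$ is uniformly convex, then $\mathcal M_0$ has an admissible sequence.*

*Proof.* Let $n_m$ be the right hand side of (7) for
$$R=m,\quad M=2m,\quad L=4m,\quad\nu=0,\quad\alpha=1/m,\quad\varepsilon=1/m^2.$$
It is finite by Lemma 2.1(i), and it depends only on $X$ and $m$. Choose a partition with $|I_m|>n_m$ and put $\alpha_k=1/m$ on $I_m$.

For any given problem, the pairs $(x^k,\xi^k)$, $k\in I_m$, form a $(1/m,0)$-chain. For large $m$ this chain satisfies the first three bounds in Lemma 2.2 with these constants. Hence two of its points are at distance less than $1/m^2$. By (10), $r_i\le a_m/(\vartheta m)$ for some $i\in I_m$, and Lemma 4.1 applies. $\square$

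LEMMA 4.3. *If $X$ is not superreflexive, then no sequence is admissible for $\mathcal M_0$.*

*Proof.* Let $\alpha_k\downarrow0$ and $a=4\alpha_0$. Choose a partition with $|I_m|\ge2$ and $\alpha_k\le a4^{-m}$ on $I_m$. Take $\varphi\in X^*$ and $e\in X$ with $\|\varphi\|_*=\|e\|=\langle\varphi,e\rangle=1$, and let $\Omega$ be the unit ball of $\ker\varphi$.

The space $\ker\varphi$ is not superreflexive. By James's characterization [13] and the Hahn–Banach theorem, there are $y_k\in\Omega$ and $\psi_k\in X^*$ with $\|\psi_k\|_*\le1$ such that, for $i,j$ in the same interval $I_m$,

$$\langle\psi_i,y_j\rangle=\tfrac12\ \text{ if }i\le j,\qquad\langle\psi_i,y_j\rangle=0\ \text{ if }i>j.$$

For $k\in I_m$ define

$$x^k=y_k-2^{-m}e,\qquad\pi_k=32(1-2^{-m})\varphi+4^{-m}\psi_k,\qquad\xi^k=18a\pi_k-\alpha_kJx^k.$$

Let $\Omega_k$ be the closed convex hull of $\Omega\cup\{x^j:j\ge k\}$. All these sets lie in the ball of radius $3/2$, and **A1** holds.

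Let $i\in I_m$ and $j>i$. If $j\in I_m$, then $\langle\pi_j-\pi_i,x^j-x^i\rangle=4^{-m}/2$. Otherwise this quantity is at least $8\cdot4^{-m}-6\cdot4^{-m}$. Also,
$$|\langle\alpha_jJx^j-\alpha_iJx^i,x^j-x^i\rangle|\le9a4^{-m}.$$
Hence the pairs $(x^k,\xi^k)$ form a monotone set with bounded range. Lemma 2.3 extends it to some $A\in\mathcal M_0$. Put $f=0$.

Let $k\in I_m$. If $j\ge k$ lies in $I_m$, then $\langle\pi_k,x^j-x^k\rangle=0$. If $y\in\Omega$, or if $y=x^j$ with $j$ in a later interval, then
$$\langle\pi_k,y-x^k\rangle\ge16\cdot2^{-m-1}-3\cdot4^{-m}>0.$$
So $x^k$ solves (2).

To verify **A2**, put $\chi(x)=\langle\psi_k-\psi_{k+1},x-\langle\varphi,x\rangle e\rangle$, with $\psi_{k+1}$ replaced by 0 if $k=\max I_m$. Then $\|\chi\|_*\le4$ and $|\chi|\le2$ on $\Omega_0$. Moreover, $\chi(x^k)=1/2$ and $\chi(x^j)=0$ for $j>k$ in $I_m$. The functional $-\varphi+2^{-m-2}\chi$ has norm at most $3/2$. It equals $\frac98\,2^{-m}$ at $x^k$ and is at most $2^{-m}$ on $\Omega_{k+1}$. Since $r_k\le2^{-m}$, assumption **A2** holds with $\vartheta=1/12$.

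Finally, $\|x^{k+1}-x^k\|\ge1/2$ whenever $k,k+1\in I_m$. So $\{x^k\}$ does not converge strongly. $\square$

From now on $X=L^p$. Given $C>0$, define a partition recursively by $|I_m|=\lceil N_C(a_m)\rceil$. If (8) holds, then $a_{m+1}/a_m\to1$. Together with Lemma 4.1, the next two lemmas therefore prove the sufficiency of (8) and Theorem 3.2(c). In their proofs, $m$ is so large that $a:=a_m<1$ and $a_{m+1}\ge a/2$.

LEMMA 4.4. *Let $A\in\mathcal M_\nu$, let $\|e^k\|_*=o(\alpha_k^q)$, and assume (8). For every $\eta>0$ there is $C>0$ such that, for all large $m$, some $i\in I_m$ satisfies $r_i\le\eta a_m$.*

*Proof.* Put $\varepsilon=\vartheta\eta a$ and $\beta=ca\varepsilon^{q-1}/8$, with $c$ from (5). For large $m$ we have $\|e^k\|_*\le\beta/2$ on $I_m$. Split $I_m$ into at most $1+2Ra/\beta=O(a^{1-q})$ groups, on each of which $\alpha_k$ varies by at most $\beta/(2R)$. By (9), each group gives an $(\alpha,\beta)$-chain for some $\alpha\in[a/2,a]$. By (5), $4\beta t\le\alpha\delta_R(t)$ for $\varepsilon\le t\le2R$.

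Suppose that $r_i>\eta a$ for all $i\in I_m$. By (10), the points $x^i$, $i\in I_m$, have mutual distances at least $\varepsilon$. The set $T$ in Lemma 2.2 has $O(\log(1/a))$ elements. So (5), (7) and Lemma 2.1(ii) give

$$\log|I_m|\le O\big(\log^2(1/a)\big)+O\Big(\frac1a\sum_{t\in T}t^{1+\nu-q}\Big).$$

The last sum is $O(a^{1+\nu-q})$ if $q-\nu>1$, and it is $O(\log(1/a))$ if $q-\nu=1$. Thus $\log|I_m|\le C_\eta\Phi(a)$ for large $m$, where $C_\eta$ depends on $\eta$ and on the problem, but not on $C$. For $C>C_\eta$ this contradicts the definition of $I_m$. $\square$

LEMMA 4.5. *The conclusion of Lemma 4.4 also holds if $A\in\mathcal P$, $e^k=0$, and (8) holds for the class $\mathcal P$.*

*Proof.* Write $A-f=\partial F$ and $F_\alpha=F+\alpha E$. The point $x^i$ minimizes $F_{\alpha_i}$ on $\Omega_i$. For $\min I_m\le i\le\min I_{m+1}$ put

$$D_i=\min_\Omega F_a-F_{\alpha_i}(x^i)+\alpha_iR^2/2.$$

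Since $\Omega\subseteq\Omega_i$ and $a/2\le\alpha_i\le a$, we have $D_i\ge aR^2/4$. Evaluating $F_a$ at a point of $\Omega$ nearest to $x^i$ gives $D_i\le Mr_i+aR^2/2$.

Let $i\in I_m$. Comparing $x^i$ with $(x^i+x^{i+1})/2\in\Omega_i$ gives
$$F_{\alpha_i}(x^{i+1})\ge F_{\alpha_i}(x^i)+2\alpha_iG(x^i,x^{i+1}).$$
Also, $F_{\alpha_{i+1}}(x^{i+1})\ge F_{\alpha_i}(x^{i+1})-(\alpha_i-\alpha_{i+1})R^2/2$. By (5) and (10), it follows that

$$D_{i+1}\le D_i-ca(\vartheta r_i)^q.$$

Suppose that $r_i>\eta a$ for all $i\in I_m$. Then $D_i\le(M+R^2/(2\eta))r_i$, so $D_{i+1}\le D_i-c_\eta aD_i^q$ with $c_\eta>0$ independent of $C$. By the convexity of $t^{1-q}$, this implies $D_{i+1}^{1-q}\ge D_i^{1-q}+c_\eta a$. Summation gives $|I_m|c_\eta a\le(aR^2/4)^{1-q}$. This is impossible when $C>(R^2/4)^{1-q}/c_\eta$. $\square$

We turn to the counterexamples in $L^p$. Fix one of the classes $\mathcal C$ of Theorem 3.2. Let $W_1,W_2,\dots$ be nonempty finite intervals of $\mathbb N$, each lying to the right of the preceding one, and let $W$ be their union. Let $\tau_m>0$ satisfy, for some $C>0$,

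$$\tau_1\le1/6,\qquad\tau_{m+1}\le\tau_m/2,\qquad|W_m|\le N_C(\tau_m).\tag{11}$$

We shall work in a subspace $Y=Z\oplus_q\mathbb R\oplus_q\mathbb R$ of $X$, where $Z$ is $\ell_q$ or $\ell_2$. Its elements are written $(w,s,t)$. We denote by $J_q$ the derivative of $\|\cdot\|^q/q$ on $Z$. For $0\ne x=(w,s,t)\in Y$, the restriction of $Jx$ to $Y$ is

$$\|x\|^{2-q}\big(J_qw,\ |s|^{q-2}s,\ |t|^{q-2}t\big).\tag{12}$$

Recall that independent Gaussian variables span a complemented subspace of $L^p$ which is isometric to $\ell_2$ (see [3]). For $p\le2$ this provides a complemented isometric copy of $Y$. For $p>2$ we obtain one by splitting $[0,1]$ into three intervals and placing on the first either Gaussian variables or disjointly supported functions.

LEMMA 4.6. *Under (11), there are such a subspace $Y$, an operator $A\in\mathcal C$, a constant $K$, and elements $z_k\in Z$ and $\zeta_k,\chi_k\in Z^*$, $k\in W$, with $\|z_k\|\le1/3$ and $\|\chi_k\|_*\le K$, such that the following hold for $k\in W_m$.*

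(i) *For $\lambda\in[0,1]$ and $s,t\in\mathbb R$, the set $A(\lambda z_k,s,t)$ contains a functional whose restriction to $Y$ is $(\lambda\zeta_k,0,0)$.*

(ii) *We have $\langle\zeta_k,z_k\rangle=0$. For all $j\in W$, $\langle\zeta_k,z_j\rangle\ge-\tau_m/9$ and $\langle\chi_k,z_j-z_k\rangle\le0$.*

(iii) *For $j>k$ in $W_m$,*
$$\langle\zeta_k,z_j\rangle=\tau_m\langle J_qz_k,z_k-z_j\rangle\ge0,\qquad\langle\chi_k,z_j-z_k\rangle=-\tau_m.$$

*Proof.* Suppose first that $\mathcal C=\mathcal P$. Take $Z=\ell_q(W)$, with unit vectors $v_j$ and coordinate functionals $v_j^*$. Put $b=C^{-1/q}/3$ and

$$A=0,\qquad\zeta_k=0,\qquad z_k=b\tau_m\sum_{j\in W_m,\ j<k}v_j,\qquad\chi_k=-v_k^*/b.$$

Then $\|z_k\|\le1/3$ by (11), and (i)–(iii) are immediate.

Now let $\mathcal C=\mathcal M_\nu$. We take for $Z$ the Hilbert sum of Euclidean spaces $H_m$, constructed as follows. Fix $m$ and write $\tau=\tau_m$. Put $\rho=\rho_m=2\tau$ if $q-\nu>1$, and $\rho=\rho_m=1/3$ otherwise. Define

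$$\ell=1+\lfloor\log_2|W_m|\rfloor,\qquad d=1-(\tau/\rho)^{2/\ell},\qquad T_l=\rho^2(1-d)^{l-1}.$$

Then $T_1=\rho^2$, $T_{\ell+1}=\tau^2$ and $T_l-T_{l+1}=dT_l$.

The space $H_m$ has an orthonormal basis consisting of vectors $v_k$, $k\in W_m$, and vectors $e_\omega$, where $\omega$ runs over the binary strings of lengths $1,\dots,\ell$. Define a skew-symmetric operator $S_m$ of norm 1 by

$$S_mv_k=0,\qquad S_me_{\omega0}=e_{\omega1},\qquad S_me_{\omega1}=-e_{\omega0},$$

for all strings $\omega$ of length less than $\ell$, including the empty one. Assign to the indices $k\in W_m$ distinct strings $\omega(k)$ of length $\ell$, in increasing lexicographic order. Writing $\omega(k)|l$ for the initial segment of length $l$, put

$$z_k=\tau v_k+\sum_{l=1}^{\ell}\sqrt{dT_l}\;e_{\omega(k)|l},\qquad\kappa_m=\frac{\tau\rho^{q-2}}d,\qquad\zeta_k=\kappa_mS_mz_k,\qquad\chi_k=v_k.$$

Then $\|z_k\|=\rho\le1/3$ and $J_qz_k=\rho^{q-2}z_k$. If $k<j$ and the strings $\omega(k),\omega(j)$ first differ at position $l$, then

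$$\langle S_mz_k,z_j\rangle=dT_l,\qquad\langle z_k,z_k-z_j\rangle=T_l.$$

This proves (iii). By skew-symmetry it also gives $|\langle\zeta_k,z_j\rangle|\le\tau\rho^q\le\tau/9$ for all $j\in W_m$. Since different spaces $H_m$ are orthogonal, (ii) follows.

It remains to construct $A$. By (11), $\ell=O(\Phi(\tau))$. Also, $1/d\le1+\ell/(2\log(\rho/\tau))$. If $q-\nu>1$, these estimates give $\kappa_m=O(\tau^{q-1}\tau^{\nu-q})$. If $q=2$ and $\nu=1$, they give $\kappa_m=O(1)$. In both cases there is $K_1$, independent of $m$, such that

$$\kappa_m\le K_1\rho_m^{\nu-1}.\tag{13}$$

Let $\Pi:X\to Z$ be a bounded linear map with $\Pi(w,s,t)=w$ on $Y$, and let $\Pi_m$ be the orthogonal projection of $Z$ onto $H_m$. We distinguish three cases.

*Case $\nu=1$.* By (13), $A_0=\sum_m\kappa_mS_m\Pi_m$ is bounded and skew-symmetric. Take $A=\Pi^*A_0\Pi$.

*Case $0<\nu<1$.* Let $B_m$ be the map associated with $S_m$ in Lemma 2.4, and put

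$$A_0w=\sum_m\kappa_m\rho_mB_m(\Pi_mw/\rho_m).$$

This map is monotone. Since $\rho_{m+1}\le\rho_m/2$, (13) gives

$$\|A_0w-A_0w'\|\le K_2\sum_m\min\{\rho_m^{\nu-1}\|w-w'\|,\rho_m^\nu\}\le K_3\|w-w'\|^\nu.$$

Take $A=\Pi^*A_0\Pi$. It is monotone and continuous, hence maximal monotone.

*Case $\nu=0$.* Define $A_0w=\kappa_mS_mw$ only for $w\in H_m$ with $\|w\|\le\rho_m$, $m\ge1$. Then $\langle A_0w-A_0w',w-w'\rangle=0$ on the domain of $A_0$, and the range of $A_0$ is bounded by (13). Extend $\Pi^*A_0\Pi$ to an operator $A\in\mathcal M_0$ by Lemma 2.3.

In each case $A_0(\lambda z_k)=\lambda\zeta_k$ for $\lambda\in[0,1]$, which proves (i). $\square$

With the data of Lemma 4.6, let $-f\in X^*$ be an extension of the functional $(w,s,t)\mapsto t$. For $k\in W_m$ put

$$P^k=(z_k,2,-\tau_m),\qquad Q^k=(z_k,2,0).$$

Let $\Omega$ be the closed convex hull of $(0,1,0)$ and all the points $Q^j$. Let $\Omega_k$ be the closed convex hull of $\Omega\cup\{P^j:j\in W,\ j\ge k\}$. Then **A1** holds and $\mathcal H(\Omega_k,\Omega)\to0$.

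The point $(0,1,0)$ solves (1), by Lemma 4.6(i) with $\lambda=0$. It also has minimal norm in $\Omega$. Hence $\bar x=(0,1,0)$.

LEMMA 4.7. *Let $k\in\mathbb N$ and let $m$ be the least index with $k\le\max W_m$.*

(i) *If $\alpha_k\ge\tau_m$, then $x^k=\bar x$.*

(ii) *If $k\in W_m$ and $0<\alpha_k<\tau_m$, then $x^k=\bar x+\lambda_k(P^k-\bar x)$ with $\lambda_k\in[0,1]$, and*

$$\lambda_k=1\quad\text{or}\quad(1+\lambda_k)^{q-1}+\lambda_k\ge\tau_m/\alpha_k.\tag{14}$$

*In both cases, the inequality in (3) holds at the index $k$ with $\vartheta=1/(4K+4)$.*

*Proof.* It suffices to check (2) at the points which generate $\Omega_k$. Write $\tau=\tau_m$.

(i) At $\bar x$, the functional in (2) can be chosen to restrict to $g=(0,\alpha_k,1)$ on $Y$. We have $\langle g,Q^j-\bar x\rangle=\alpha_k>0$. For $j\ge k$ in $W$ we have $\langle g,P^j-\bar x\rangle\ge\alpha_k-\tau\ge0$. So $x^k=\bar x$, and the inequality in (3) is trivial.

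(ii) Let $\lambda$ minimize the convex function
$$\lambda\mapsto-\lambda\tau+\alpha_kE\big(\bar x+\lambda(P^k-\bar x)\big)$$
on $[0,1]$, and put $x=\bar x+\lambda(P^k-\bar x)=(\lambda z_k,1+\lambda,-\lambda\tau)$. Since $\|x\|\ge1$, the number $\mu=\alpha_k\|x\|^{2-q}$ satisfies $\mu\le\alpha_k<\tau$. By (12) and Lemma 4.6(i), the functional in (2) at $x$ can be chosen to restrict to

$$g=\big(\lambda\zeta_k+\mu\lambda^{q-1}J_qz_k,\ \ \mu(1+\lambda)^{q-1},\ \ 1-\mu(\lambda\tau)^{q-1}\big).$$

Because $\langle\zeta_k,z_k\rangle=0$, the derivative of the minimized function at $\lambda$ is $\langle g,P^k-\bar x\rangle$. Hence $\langle g,y-x\rangle\ge0$ for $y=\bar x$ and for $y=P^k$. We show that $\langle g,y-P^k\rangle\ge0$ for all the other generating points $y$.

If $y=P^j$ with $j>k$ in $W_m$, then Lemma 4.6(iii) gives

$$\langle g,y-P^k\rangle=(\lambda\tau-\mu\lambda^{q-1})\langle J_qz_k,z_k-z_j\rangle\ge0.$$

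Every remaining generating point has the form $y=(z_j,2,t)$ with $t\ge-\tau/2$. We have $\|J_qz_k\|_*\le1/3$, $\|z_j-z_k\|\le2/3$ and $\tau\le1/6$. So Lemma 4.6(ii) gives

$$\langle g,y-P^k\rangle\ge-\frac\tau9-\frac{2\tau}9+\frac{35}{36}\cdot\frac\tau2>0.$$

Thus $x^k=x$, and we may take $\lambda_k=\lambda$.

If $\lambda<1$, then $\langle g,P^k-\bar x\rangle\ge0$, that is,

$$\tau\le\mu\big[(1+\lambda)^{q-1}+\lambda^{q-1}(\|z_k\|^q+\tau^q)\big]\le\alpha_k\big[(1+\lambda)^{q-1}+\lambda\big].$$

This proves (14).

Finally, $\bar x+\lambda(Q^k-\bar x)\in\Omega$, so $r_k\le\lambda\tau$. Consider on $Y$ the affine function

$$\Lambda(w,s,t)=\langle\chi_k,w\rangle-\big(\langle\chi_k,z_k\rangle+\tau/2\big)(s-1)-t.$$

Its Lipschitz constant is at most $2K+2$. We have $\Lambda(x^k)=\lambda\tau/2$, $\Lambda(\bar x)=0$ and

$$\Lambda(z_j,2,t)=\langle\chi_k,z_j-z_k\rangle-\tau/2-t.$$

By Lemma 4.6(ii) and (iii), $\Lambda\le0$ at all the points which generate $\Omega_{k+1}$. Hence
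$$\operatorname{dist}(x^k,\Omega_{k+1})\ge\frac{\lambda\tau}{4K+4}\ge\frac{r_k}{4K+4}.\qquad\square$$

In case (ii) the second coordinate of $x^k-\bar x$ is $\lambda_k$. Therefore (14) shows that

$$x^k\rightharpoonup\bar x\quad\Longrightarrow\quad\limsup_{m\to\infty}\ \max_{k\in W_m}\frac{\tau_m}{\alpha_k}\le1.\tag{15}$$

The last lemma completes the proofs of Theorems 3.2 and 3.3.

LEMMA 4.8. *Theorem 3.2(b) and Theorem 3.3 hold. In particular, (8) is necessary for admissibility.*

*Proof.* Suppose that (8) fails. Since $\{\alpha_k\}$ is nonincreasing, there are $C_0,\eta>0$ and infinitely many $k$ such that

$$(1+\eta)\,\alpha_{k+\lceil N_{C_0}(\alpha_k)\rceil}\le\alpha_k.$$

Choose an increasing sequence $\{k_m\}$ of such indices, and put $\tau_m=\alpha_{k_m}$ and $W_m=[k_m,k_m+\lceil N_{C_0}(\tau_m)\rceil]\cap\mathbb N$. If the sequence is sparse enough, these intervals are disjoint and (11) holds with $C=C_0+2$.

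An index outside $W$ falls under Lemma 4.7(i), again because $\{\alpha_k\}$ is nonincreasing. An index in $W$ falls under (i) or (ii). So **A2** holds. At $k=\max W_m$ we have $\tau_m/\alpha_k\ge1+\eta$. By (15), $x^k$ does not converge weakly to $\bar x$. This proves Theorem 3.2(b).

For Theorem 3.3, put $\tau_m=2^{-m}/3$, $m\ge1$, and let the intervals $W_m$ partition $\mathbb N$, with $|W_m|=\lceil\exp\Phi(\tau_m)\rceil$. Then (11) holds with $C=2$. The resulting problem and sets do not depend on the parameters. Since $W=\mathbb N$, Lemma 4.7 gives **A2** for every positive sequence $\{\alpha_k\}$.

Suppose that $x^k\rightharpoonup\bar x$. By (15), we have $4\alpha_k\ge2\tau_m=\tau_{m-1}$ for all large $m$ and all $k\in W_m$. Since $\Phi$ is decreasing and $k\ge|W_{m-1}|$, we conclude that

$$\Phi(4\alpha_k)\le\Phi(\tau_{m-1})\le\log k.\qquad\square$$

## References

[1] Alber, Y., Butnariu, D. and Ryazantseva, I.: Regularization of monotone variational inequalities with Mosco approximations of the constraint sets, *Set-Valued Anal.* **13** (2005), 265–290.

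[2] Alber, Y. and Notik, A. I.: Perturbed unstable variational inequalities with unbounded operators on approximately given sets, *Set-Valued Anal.* **1** (1993), 393–402.

[3] Albiac, F. and Kalton, N. J.: Topics in Banach Space Theory, *Springer*, New York, 2006.

[4] Assos, A., Attias, I., Dagan, Y., Daskalakis, C. and Fishelson, M.: Online learning and solving infinite games with an ERM oracle, *Proceedings of the 36th Conference on Learning Theory*, 2023.

[5] Bakushinskii, A. B. and Polyak, B. T.: On the solution of variational inequalities, *Soviet Math. Dokl.* **15** (1974), 1705–1710.

[6] Ball, K., Carlen, E. A. and Lieb, E. H.: Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.* **115** (1994), 463–482.

[7] Browder, F. E.: Existence and approximation of solutions of nonlinear variational inequalities, *Proc. Nat. Acad. Sci. U.S.A.* **56** (1966), 1080–1086.

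[8] Burachik, R. S., Lopes, J. O. and Svaiter, B. F.: An outer approximation method for the variational inequality problem, *SIAM J. Control Optim.* **43** (2005), 2071–2088.

[9] Debrunner, H. and Flor, P.: Ein Erweiterungssatz für monotone Mengen, *Arch. Math.* **15** (1964), 445–447.

[10] Enflo, P.: Banach spaces which can be given an equivalent uniformly convex norm, *Israel J. Math.* **13** (1972), 281–288.

[11] Feischl, M.: Inf-sup stability implies quasi-orthogonality, *Math. Comp.* **91** (2022), 2059–2094.

[12] Feischl, M. and Niederkofler, D.: Quasi-orthogonality is a geometric property, *preprint*, 2026, arXiv:2611.25919.

[13] James, R. C.: Some self-dual properties of normed linear spaces, *Ann. of Math. Studies* **69** (1972), 159–175.

[14] Kaplan, A. and Tichatschke, R.: Stable Methods for Ill-posed Variational Problems, *Akademie Verlag*, Berlin, 1994.

[15] Kelley, J. E.: The cutting-plane method for solving convex programs, *J. Soc. Indust. Appl. Math.* **8** (1960), 703–712.

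[16] Kwapień, S. and Pełczyński, A.: The main triangle projection in matrix spaces and its applications, *Studia Math.* **34** (1970), 43–68.

[17] Mosco, U.: Convergence of convex sets and of solutions of variational inequalities, *Adv. in Math.* **3** (1969), 510–585.

[18] Pisier, G.: Martingales in Banach Spaces, *Cambridge University Press*, Cambridge, 2016.

[19] Riesz, M.: Sur les fonctions conjuguées, *Math. Z.* **27** (1928), 218–244.

[20] Xu, H.-K.: Inequalities in Banach spaces with applications, *Nonlinear Anal.* **16** (1991), 1127–1138.
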